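\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\wbf}{\mathbf{w}}
\newcommand{\ebf}{\mathbf{e}}
\newcommand{\abf}{\mathbf{a}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\pbf}{\mathbf{p}}
\newcommand{\qbf}{\mathbf{q}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Ecal}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{How the Choice of Smoothing Limits Gradient Type Algorithms for Non-convex Non-smooth Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How Smoothing Limits Gradient Type Algorithms}
\institute{}
\maketitle

\begin{abstract}
Inverse problems with a learned regularizer $\sum_{i=1}^m\|g_i(\xbf)\|$ are often solved by smoothing the norm. With the Huber smoothing, Zhang, Ye, Liu and Chen reach an $\epsilon$-KKT point in $O(\epsilon^{-3})$ iterations. We determine how far deterministic first-order methods can improve on this in unrestricted dimension. We assume that $g$ has a bounded Jacobian, and that the second and third derivatives of the data term and of $g$, summed over $i$, are bounded.
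The answer depends on the tail of the smoothing function. Let its second derivative be proportional to $(1+t^2)^{-\alpha/2}$ with $\alpha\ge2$, let the smoothing parameter be $\epsilon$, and let the smoothed objective have a bounded initial gap. Then $\Theta(\epsilon^{-5/2+1/(3\alpha)})$ function and gradient evaluations are necessary and sufficient to bring its gradient below $\epsilon$. The exponent is $7/3$ for the arctangent smoothing and $43/18$ for the Charbonnier smoothing, while for the Huber smoothing it is $5/2$.
We also show that finding an $\epsilon$-KKT point in the sense of Zhang et al.\ takes $\Omega(\epsilon^{-7/3})$ evaluations, even if $m=1$ and arbitrary Jacobian--vector products are available. All lower bounds persist under bounds on any fixed number of further derivatives.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Many reconstruction networks are built by unrolling an optimization algorithm, so the complexity of the algorithm determines the depth at which the network has a guarantee. Zhang, Ye, Liu and Chen \cite{ZYLC} developed such a network for the model
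\begin{equation}\label{eq:F}
\min_{\xbf\in\Re^n}\ F(\xbf):=f(\xbf)+\sum_{i=1}^m\|g_i(\xbf)\|,
\end{equation}
where $f$ is a data term and $g=(g_1,\dots,g_m)$ is a learned nonlinear feature map with \emph{groups} $g_i:\Re^n\to\Re^d$. Their algorithm, ResGD, replaces each norm by the Huber function with parameter $\epsilon$. They prove that $O(\epsilon^{-3})$ iterations bring the gradient of the smoothed objective below $\epsilon$, and that this gives an $\epsilon$-KKT point of \eqref{eq:F}.

Analyses of this kind use two properties of the smoothing: its error is of order $\epsilon$, and its curvature is of order $1/\epsilon$. The usual smoothings all have these properties, so the choice among them seems to affect only constants.

We show that it affects the exponent. Our results concern deterministic algorithms, unrestricted dimensions $n$ and $d$, and data that satisfy the third-order smoothness assumptions of Section~\ref{subsec:smooth}.
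(i) For a family of smoothings with tail index $\alpha\in[2,\infty]$, where $\alpha=\infty$ denotes the Huber function, making the smoothed gradient small takes $\Theta(\Delta\epsilon^{-5/2+1/(3\alpha)})$ function and gradient evaluations. Here $m$ is arbitrary and, as in \cite{ZYLC}, $\Delta$ bounds the initial gap of the smoothed objective.
(ii) For every fixed $m$, and with $\Delta$ bounding the gap of $F$, an $\epsilon$-KKT point in the sense of \cite{ZYLC} costs $\Theta(\Delta\epsilon^{-7/3})$ evaluations and Jacobian--vector products. Hence the smoothing with $\alpha=2$ is optimal even among methods that do not smooth.
(iii) The Huber smoothing is slower also when it is compared with $\alpha=2$ on one common class. If $m=\lfloor1/\epsilon\rfloor$ and $F$ has bounded gap, then making the smoothed gradient small takes $\Omega(\epsilon^{-5/2})$ function and gradient evaluations for every Huber parameter $\eta\le\epsilon$, against $O(\epsilon^{-7/3}\log(1/\epsilon))$ for $\alpha=2$.

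Section~\ref{sec:related} reviews earlier bounds and the ideas that we borrow. Section~\ref{sec:upper} gives the algorithm and its analysis, Section~\ref{sec:lower} constructs the hard instances, and Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Related Work}
\label{sec:related}
Earlier results fall into two groups. The first assumes only Lipschitz gradients. It contains the analysis of \cite{ZYLC}, which uses Nesterov's smoothing \cite{Nesterov} with a quadratic prox-function, and its sequel \cite{LDA}. Drusvyatskiy and Paquette \cite{DP} obtain $\widetilde O(\epsilon^{-3})$ for a proximal measure of stationarity. Problem \eqref{eq:F} is a nonconvex--concave minimax problem, and for KKT type criteria accelerated methods achieve $\widetilde O(\epsilon^{-5/2})$ on such problems \cite{KM,LJJ}. Lower bounds with the exponent $5/2$ for game stationarity in general minimax problems are given in \cite{PZL,ZXS}. We know of no published exponent below $5/2$ for \eqref{eq:F} when $g$ is accessed through Jacobian--vector products and the dimensions are unrestricted.

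The second group uses higher derivatives. Let $L_j$ be the Lipschitz constant of the $j$th derivative of a smooth objective. Carmon, Duchi, Hinder and Sidford \cite{CDHS17} need $\widetilde O(L_1^{1/2}L_2^{1/4}\epsilon^{-7/4})$ or $\widetilde O(L_1^{1/2}L_3^{1/6}\epsilon^{-5/3})$ gradients. Zhou \cite{Zhou}, improving \cite{CDHS21}, proved that these exponents are sharp. A smoothed norm has $L_j\gtrsim\epsilon^{-j}$, so these results give at best the exponents $11/4$ and $8/3$ for our problem. Higher derivatives do not always help first-order methods: for a smooth function plus a convex term with a proximal oracle, the complexity stays $\Theta(\epsilon^{-2})$ \cite{HMT}. Closest in spirit to our case $\alpha=2$ is the log barrier method of Hinder and Ye \cite{HY} for nonconvex constraints, which solves $O(\epsilon^{-7/4})$ trust region subproblems with full Hessians.

Our algorithm follows the scheme of \cite{CDHS17}, which runs momentum until convexity is violated and then exploits the oddness of the cubic term. The momentum is a variant of the gradient norm methods of \cite{KF,LPR}, and the use of a local norm comes from the theory of self-concordance \cite{NN}. For the lower bounds we use zero-chains and the force $a^2(a-1)$ from \cite{CDHS21}, linear chains inserted between nonlinear stages as in \cite{Zhou}, and rotations of both the input and the output space as in \cite{OX}. The new ingredients are the tail-dependent estimate of Lemma~\ref{lem:cubic}, the potential wells built from the smoothing function itself, and the gates that let a few groups serve many stages.

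\section{An Accelerated Algorithm for a Family of Smoothings}
\label{sec:upper}

\subsection{Smooth Approximations of the Regularization}
\label{subsec:smooth}
For $2\le\alpha<\infty$, let $h_\alpha$ be the even function with
\[
h_\alpha(0)=0,\qquad h_\alpha''(t)=c_\alpha(1+t^2)^{-\alpha/2},
\]
where $c_\alpha$ is chosen so that $h_\alpha'(t)\to1$ as $t\to\infty$. Thus $h_2'(t)=\frac2\pi\arctan t$, and $h_3(t)=\sqrt{1+t^2}-1$ is the Charbonnier function. We write $h_\infty$ for the Huber function, so $h_\infty(0)=0$ and $h_\infty'(t)=\max\{-1,\min\{t,1\}\}$. We put $c_\infty=1$ and $1/\infty=0$. For $\eta>0$ define
\[
h_{\alpha,\eta}(\ubf)=\eta\, h_\alpha(\|\ubf\|/\eta),\qquad r_{\alpha,\eta}=\sum_{i=1}^m h_{\alpha,\eta}\circ g_i,\qquad F_{\alpha,\eta}=f+r_{\alpha,\eta}.
\]
The function $F_\eta$ of \cite{ZYLC} is $F_{\infty,\eta}$.

With $t=\|\ubf\|/\eta$ and $y=\eta t/h_\alpha'(t)$, extended continuously to $t=0$, we have
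\begin{equation}\label{eq:y}
\nabla h_{\alpha,\eta}(\ubf)=\ubf/y,\qquad \|\ubf\|\le y\le\|\ubf\|+2\eta .
\end{equation}
For $\alpha=\infty$ this is clear. For finite $\alpha$, the ratio $h_\alpha''/h_2''$ is nonincreasing on $[0,\infty)$, so $h_\alpha'\ge h_2'$ there and $c_\alpha\ge2/\pi$. Hence $(y-\|\ubf\|)/\eta\le t\arctan(1/t)/\arctan t\le2$.

For finite $\alpha$, the Hessian of $h_{\alpha,\eta}$ has the eigenvalue $h_\alpha''(t)/\eta$ along $\ubf$ and the eigenvalue $h_\alpha'(t)/(\eta t)\ge h_\alpha''(t)/\eta$ across it. Therefore
\begin{equation}\label{eq:hess}
c_\alpha\eta^{\alpha-1}(\eta^2+\|\ubf\|^2)^{-\alpha/2}I\preceq\nabla^2h_{\alpha,\eta}(\ubf)\preceq(c_\alpha/\eta)I .
\end{equation}

We fix an integer $p\ge3$ and make the following assumptions.
\begin{assumption}[B1]
$f$ and $g$ are $C^p$, and $\|\nabla g(\xbf)\|\le1$ for all $\xbf$.
\end{assumption}
\begin{assumption}[B2]
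For all $\xbf$, all unit vectors $\ebf$ and $2\le j\le p$, the $j$th directional derivatives satisfy $|D^j_{\ebf}f(\xbf)|+\sum_{i}\|D^j_{\ebf}g_i(\xbf)\|\le1$.
\end{assumption}
\begin{assumption}[B3]
$F$ is coercive.
\end{assumption}
These imply (A1)--(A4) of \cite{ZYLC}. The constant $1$ is a normalization, since $f,g,\epsilon,\eta$ can be multiplied by a common factor. For a convolutional network $g(\xbf)=B\sigma(A\xbf)$, the sum over $i$ in (B2) is at most $\|B\|_{1\to1}\|\sigma^{(j)}\|_\infty\|A\|^j$, which does not grow with the image size. The activation must be smoother than the piecewise quadratic one of \cite{ZYLC}; softplus is an example.

\begin{definition}[\cite{ZYLC}]\label{def:kkt}
A point $\xbf$ is an $\epsilon$-KKT point if there are $y_i\ge\|g_i(\xbf)\|$ and $\mu_i,\lambda_i\ge0$ with $2\mu_iy_i+\lambda_i=1$, $\lambda_iy_i=0$ and $\mu_i(y_i^2-\|g_i(\xbf)\|^2)\le\epsilon$ for all $i$, such that
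\begin{equation}\label{eq:kkt}
\Big\|\nabla f(\xbf)+2\sum_{i=1}^m\mu_i\nabla g_i(\xbf)^\top g_i(\xbf)\Big\|\le\epsilon .
\end{equation}
\end{definition}
By \eqref{eq:y}, if $\eta\le\epsilon$ and $\|\nabla F_{\alpha,\eta}(\xbf)\|\le\epsilon$, then $\xbf$ is a $2\epsilon$-KKT point. Conversely, at an $\epsilon$-KKT point every group with $g_i(\xbf)\ne0$ has
\begin{equation}\label{eq:ykkt}
2\mu_i=1/y_i,\qquad\|g_i(\xbf)\|\le y_i\le\|g_i(\xbf)\|+2\epsilon,
\end{equation}
because $y_i(y_i-\|g_i\|)\le y_i^2-\|g_i\|^2\le2\epsilon y_i$.

We use two oracles. The \emph{smoothed oracle}, for given $\alpha$ and $\eta$, returns $f$, $\nabla f$, $r_{\alpha,\eta}$ and $\nabla r_{\alpha,\eta}$ at $\xbf$. An iteration of ResGD makes a bounded number of such calls. The \emph{product oracle} receives $(\xbf,\vbf,\wbf)$ and returns $f(\xbf)$, $\nabla f(\xbf)$, $g(\xbf)$, $\nabla g(\xbf)\vbf$ and $\nabla g(\xbf)^\top\wbf$. Two of its calls simulate any smoothed oracle.

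The \emph{gap} of a function is its value at $0$ minus its infimum. Throughout, $\Delta\ge1$, and unnamed constants $c,C>0$ depend only on $\alpha$ and $p$.

\subsection{The Algorithm}
Let $0<\epsilon\le1/2$ and $H=F_{\alpha,\epsilon}$. By (B2), the Hessian of $f+\sum_i\langle\wbf_i,g_i\rangle$ has norm at most $1$ whenever all $\|\wbf_i\|\le1$. Since $h_{\alpha,\epsilon}$ is convex and $1$-Lipschitz, $H+\frac12\|\cdot\|^2$ is convex. By (B1), $\nabla H$ is $(1+c_\alpha/\epsilon)$-Lipschitz. With a constant $C_0\ge1$ fixed in Lemma~\ref{lem:witness} ($C_0=1$ if $\alpha=\infty$), set
\[
\rho=C_0\epsilon^{2/(3\alpha)},\quad\ell=\frac\epsilon\rho,\quad L=1+\rho+\frac{c_\alpha}\epsilon,\quad K=\Big\lceil\sqrt{L/\rho}\Big\rceil,\quad\Delta_0=\frac{\epsilon^2}{600\rho}.
\]
Define $t_{K-1}=1$, $t_{k-1}=\sqrt{t_k^2+t_k+1}$, $\beta_0=0$ and $\beta_k=t_k/(1+t_{k-1})$.

The algorithm runs in phases. A phase that starts at $\xbf^0$ works on $\Phi=H+\frac\rho2\|\cdot-\xbf^0\|^2$. We call $(\ubf,\ybf)$ a \emph{witness} if
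\[
\Phi(\ubf)<\Phi(\ybf)+\langle\nabla\Phi(\ybf),\ubf-\ybf\rangle .
\]
Its \emph{escape point} is the point with the least value of $H$ among $\ubf\pm\ell\ebf$ and $\ubf\pm\ell\ebf/2$, where $\ebf=(\ybf-\ubf)/\|\ybf-\ubf\|$.

\begin{algorithm}[t]
\caption{One phase (the first phase starts at $0$)}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\xbf^0$. Set $\xbf^{-1}=\xbf^0$.
\FOR{$k=0,\dots,K-1$}
\STATE $\ybf^k\gets\xbf^k+\beta_k(\xbf^k-\xbf^{k-1})$, \quad $\xbf^{k+1}\gets\ybf^k-\nabla\Phi(\ybf^k)/L$.
\STATE If $(\xbf^k,\ybf^k)$ is a witness, start a new phase at its escape point.
\STATE If $\Phi(\xbf^{k+1})\le\Phi(\xbf^0)-\Delta_0$, start a new phase at $\xbf^{k+1}$.
\ENDFOR
\STATE If some $(\xbf^K,\ybf^k)$ is a witness, start a new phase at its escape point.
\STATE Otherwise stop and \textbf{output} $\ybf^{K-1}$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence and Complexity Analysis}
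In Lemmas~\ref{lem:hol}--\ref{lem:witness}, $\alpha$ is finite. We write $h=h_{\alpha,\epsilon}$ and
\[
R=\epsilon^{1-1/\alpha}\le\sqrt\epsilon .
\]
The main point is that $H$ varies only on the scale $R$ along directions of negative curvature, although $h$ varies on the scale $\epsilon$. For $\ubf\in\Re^d$ and $\wbf\in\mathbb C^d$, put $\|\wbf\|_\ubf^2=\overline{\wbf}^\top\nabla^2h(\ubf)\wbf$.

\begin{lemma}\label{lem:hol}
There is $c_1>0$ such that, for every $\ubf$, the function $\wbf\mapsto h(\ubf+\wbf)$ extends holomorphically to the set where $\|\wbf\|\le c_1R$ and $\|\wbf\|_\ubf\le c_1R$. On this set,
\begin{equation}\label{eq:hol}
|h(\ubf+\wbf)-h(\ubf)-\nabla h(\ubf)^\top\wbf|\le C\|\wbf\|_\ubf^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $S=(\epsilon^2+\|\ubf\|^2)^{1/2}$. By \eqref{eq:hess},
\[
(\|\wbf\|/S)^\alpha\le\|\wbf\|^{\alpha-2}\|\wbf\|_\ubf^2/(c_\alpha R^\alpha).
\]
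For small $c_1$, the set therefore lies in the ball $\|\wbf\|\le S/8$. We prove the claim on this ball. By scaling we may take $\epsilon=1$. Let $t=\|\ubf\|$.

Suppose $t\le1$. With $\xi=(\ubf+\wbf)^\top(\ubf+\wbf)$, Taylor's formula gives
\[
h(\ubf+\wbf)=c_\alpha\xi\int_0^1(1-s)(1+s^2\xi)^{-\alpha/2}\,ds .
\]
On the ball, $\operatorname{Re}\xi\ge-1/32$ and $|\xi|\le2$, so the right side is holomorphic and bounded by a constant. Cauchy's estimates on complex lines bound the left side of \eqref{eq:hol} by $C\|\wbf\|^2$. This suffices by \eqref{eq:hess}.

Suppose $t\ge1$, so that $\|\wbf\|\le t/5$. Write $\wbf=a\ubf/t+\wbf_\perp$ with $\ubf^\top\wbf_\perp=0$. The norm of $\ubf+\wbf$ extends as
\[
\tilde t=(t+a)\big(1+\wbf_\perp^\top\wbf_\perp/(t+a)^2\big)^{1/2}.
\]
We have $|\tilde t-t-a|\le\frac54\|\wbf_\perp\|^2/t$, and hence $|\tilde t-t|\le\frac54\|\wbf\|\le t/4$. On the disc $|z-t|\le t/4$ we have $\operatorname{Re}z^2\ge t^2/2$. So $h_\alpha$ is holomorphic there, with $|h_\alpha''(z)|\le2^{\alpha/2}h_\alpha''(t)$. It follows that
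\[
|h_\alpha(\tilde t)-h_\alpha(t)-h_\alpha'(t)a|\le\tfrac54\,\frac{h_\alpha'(t)}t\|\wbf_\perp\|^2+Ch_\alpha''(t)\|\wbf\|^2\le C'\|\wbf\|_\ubf^2 .
\]
This is \eqref{eq:hol}.\qed
\end{proof}

\begin{lemma}\label{lem:cubic}
Let $\phi(t)=H(\xbf+t\ebf)$ with $\|\ebf\|=1$ and $\phi''(0)\le0$. There is a polynomial $P$ of degree at most $3$ with $P''(0)=\phi''(0)$ and
\[
|\phi(t)-P(t)|\le C(|t|^3+t^4/R^2)\qquad\text{for }|t|\le cR .
\]
\end{lemma}
\begin{proof}
Let $\ubf_i=g_i(\xbf)$, $\abf_i=D_\ebf g_i(\xbf)$ and $\bbf_i=D^2_\ebf g_i(\xbf)$. By (B2),
\[
0\ge\phi''(0)\ge\sum_i\|\abf_i\|_{\ubf_i}^2-1 .
\]
So the numbers $\gamma_i=\|\abf_i\|^2+\|\abf_i\|_{\ubf_i}^2+\|\bbf_i\|$ have sum at most $3$.

Replace $f$ and each $g_i$ by its second-order Taylor polynomial on the line. This keeps $\phi''(0)$ and, by (B2), changes $\phi(t)$ by at most $|t|^3/6$. It remains to approximate $h(\ubf_i+\wbf_i(t))$, where $\wbf_i(t)=t\abf_i+t^2\bbf_i/2$. We may assume $\gamma_i>0$, since otherwise this function is constant.

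For complex $t$ with $|t|\le T_i:=c_2R/\sqrt{\gamma_i}$, both norms of $\wbf_i(t)$ are at most $c_2R+Cc_2^2R^2/\sqrt\epsilon$, by \eqref{eq:hess}. This is at most $c_1R$ if $c_2$ is small. By Lemma~\ref{lem:hol}, on this disc $h(\ubf_i+\wbf_i(t))$ is a quadratic polynomial plus a holomorphic function bounded by $CR^2$. For $|t|\le T_i/2$, Cauchy's estimates show that it differs from its cubic Taylor polynomial by at most
\[
2CR^2(|t|/T_i)^4=C'\gamma_i^2|t|^4/R^2 .
\]
Summing over $i$ proves the lemma.\qed
\end{proof}

\begin{lemma}\label{lem:witness}
If $C_0$ is large enough, then the escape point $\xbf^+$ of any witness $(\ubf,\ybf)$ with $\|\ubf-\ybf\|\le\ell/6$ satisfies $H(\xbf^+)\le H(\ubf)-\rho\ell^2/8$.
\end{lemma}
\begin{proof}
Let $\phi(t)=H(\ubf+t\ebf)$. By Taylor's theorem, $\phi''(t_*)<-\rho$ for some $t_*\in[0,\ell/6]$. Apply Lemma~\ref{lem:cubic} at $\ubf+t_*\ebf$, and note that $\ell\le R/C_0$. For large $C_0$ we obtain $P(t)=\sum_{j=0}^3b_jt^j$ with $P''(t_*)<-\rho$ and, on $[-\ell,\ell]$,
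\[
\frac{|\phi-P|}{\rho\ell^2}\le C\Big(\frac\epsilon{\rho^2}+\frac{\epsilon^2}{\rho^3R^2}\Big)\le C(C_0^{-2}+C_0^{-3})\le\frac1{16}.
\]
Let $M$ be the largest value of $P(0)-P(t)$ over $t\in\{\pm\ell,\pm\ell/2\}$. Then $|b_1t+b_3t^3|\le M+b_2t^2$ for $t=\ell$ and $t=\ell/2$. Eliminating $b_1$ gives $|b_3|\ell^3\le4M+2b_2\ell^2$. Therefore
\[
-\rho>P''(t_*)\ge2b_2-|b_3|\ell\ge-4M/\ell^2 .
\]
So $M\ge\rho\ell^2/4$. Passing from $P$ to $\phi$ loses at most $\rho\ell^2/8$.\qed
\end{proof}

\begin{lemma}\label{lem:momentum}
Let $\alpha\in[2,\infty]$ and $\vbf^k=\xbf^k-\xbf^{k-1}$. If no pair $(\xbf^j,\ybf^j)$ with $j<k$ is a witness, then $\Phi(\xbf^k)+\frac L2\|\vbf^k\|^2\le\Phi(\xbf^0)$. If a phase reaches its output, then
\[
\|\nabla\Phi(\ybf^{K-1})\|^2\le330\,L\,(\Phi(\xbf^0)-\Phi(\xbf^K))/K^2 .
\]
\end{lemma}
\begin{proof}
Let $\pbf^k=\nabla\Phi(\ybf^k)/L=\beta_k\vbf^k-\vbf^{k+1}$. If $(\ubf,\ybf^k)$ is not a witness, the descent lemma gives
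\begin{equation}\label{eq:basic}
\tfrac2L\big(\Phi(\ubf)-\Phi(\xbf^{k+1})\big)\ge2\langle\pbf^k,\ubf-\xbf^{k+1}\rangle-\|\pbf^k\|^2 .
\end{equation}
For $\ubf=\xbf^k$, the right side equals $\|\vbf^{k+1}\|^2-\beta_k^2\|\vbf^k\|^2$. Since $\beta_k\le1$, the first claim follows by summation.

Put $A_0=1$, $a_k=A_k/t_k$ and $A_{k+1}=A_k+a_k$. Then $a_k\beta_k=a_{k-1}$ for $k\ge1$, which gives $\sum_{j<k}a_j\pbf^j=-a_k\beta_k\vbf^k$. Exchanging the order of summation,
\begin{align*}
2\sum_{k=0}^{K-2}a_k\langle\pbf^k,\xbf^K-\xbf^{k+1}\rangle
&=-2\sum_{k=0}^{K-1}a_k\langle\beta_k\vbf^k,\vbf^{k+1}\rangle\\
&=\sum_{k=0}^{K-1}a_k\big(\|\pbf^k\|^2-\beta_k^2\|\vbf^k\|^2-\|\vbf^{k+1}\|^2\big).
\end{align*}
Add \eqref{eq:basic} with weight $A_k$ for $\ubf=\xbf^k$, $k\le K-1$, and with weight $a_k$ for $\ubf=\xbf^K$, $k\le K-2$. For $1\le k<K$, the coefficient of $\|\vbf^k\|^2$ in the sum is
\[
A_{k-1}-a_{k-1}-(A_k+a_k)\beta_k^2=a_{k-1}\Big(t_{k-1}-1-\frac{t_k^2+t_k}{1+t_{k-1}}\Big)=0 .
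\]
That of $\|\vbf^K\|^2$ is $A_{K-1}-a_{K-1}=0$. What remains is
\[
a_{K-1}\|\pbf^{K-1}\|^2\le\tfrac2L(\Phi(\xbf^0)-\Phi(\xbf^K)).
\]
Finally, $t_k\ge(K+1-k)/2$, so $\sum_kt_k^{-2}<3$ and
\[
\frac{K^2}4\le t_0^2=\prod_{k=1}^{K-1}(1+t_k^{-1}+t_k^{-2})\le e^3A_K=2e^3a_{K-1}.
\]
Since $16e^3<330$, the second claim follows.\qed
\end{proof}

\begin{theorem}\label{thm:upper}
Assume (B1)--(B3) with $p=3$, and let $0<\epsilon\le1/2$ and $\Delta\ge1$. In each of the following cases, Algorithm~\ref{alg} outputs a point with $\|\nabla F_{\alpha,\epsilon}\|\le\epsilon$, and hence a $2\epsilon$-KKT point, within the stated number of calls to the smoothed oracle.
\begin{enumerate}
\item If $\alpha\in[2,\infty]$ and $F_{\alpha,\epsilon}$ has gap at most $\Delta$, the number is $O(\Delta\epsilon^{-5/2+1/(3\alpha)})$.
\item If $\alpha=2$, $m\le1/\epsilon$ and $F$ has gap at most $\Delta$, the number is $O\big((\Delta+m\epsilon\log(1/\epsilon))\,\epsilon^{-7/3}\big)$.
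\end{enumerate}
The constants depend only on $\alpha$.
\end{theorem}
\begin{proof}
\textit{1.} By Lemma~\ref{lem:momentum}, every iterate that passes both tests in the loop has $H(\xbf^k)\le H(\xbf^0)$ and $\|\vbf^k\|\le\sqrt{2\Delta_0/L}$. Moreover,
\[
K\sqrt{2\Delta_0/L}\le\sqrt{8\Delta_0/\rho}\le\ell/8 .
\]
So the two points of every tested pair are within $\ell/8$ of each other and of $\xbf^0$. For $\alpha=\infty$ there are no witnesses, because $\Phi$ is convex. For finite $\alpha$, Lemma~\ref{lem:witness} applies. Thus every phase that does not stop the algorithm lowers $H$ by at least $\Delta_0$. At the output,
\[
\|\nabla H(\ybf^{K-1})\|\le\sqrt{330\rho\Delta_0}+\rho\ell/8<\epsilon .
\]
A phase makes $O(K)=O((\rho\epsilon)^{-1/2})$ calls. If the total decrease of $H$ never exceeds $\bar\Delta\ge1$, the number of calls is therefore $O(\bar\Delta\rho^{1/2}\epsilon^{-5/2})$. Take $\bar\Delta=\Delta$.

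\textit{2.} Here $H$ need not be bounded below, so we bound its decrease along the run. A phase that lowers $H$ by $Z'$ moves the point by at most $35Z'/\epsilon$. For an escape this holds because the move is at most $2\ell$ and $Z'\ge\epsilon\ell/8$. Otherwise it follows from $\frac\rho2\|\xbf^{k+1}-\xbf^0\|^2\le Z'$ and $Z'\ge\Delta_0$. So the starting point $\xbf$ of any phase has $\|\xbf\|\le35Z/\epsilon$, where $Z=H(0)-H(\xbf)$.

On $[0,\infty)$, the function $t-h_2(t)$ is concave and increasing, vanishes at $0$, and is at most $2\log(1+t)$. Using its subadditivity, (B1) and $m\epsilon\le1$, we get
\[
Z\le\Delta+2m\epsilon\log(1+35Z/\epsilon^2)\le\Delta+2m\epsilon\log(140/\epsilon^2)+Z/2 .
\]
Hence we may take $\bar\Delta=2\Delta+4m\epsilon\log(140/\epsilon^2)$.\qed
\end{proof}

\section{Hard Instances and Lower Bounds}
\label{sec:lower}
We construct three instances from one kind of path. In this section $\epsilon$ is sufficiently small, $0<\eta\le\epsilon$, and
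\[
\delta=10^{-6},\qquad\omega=\delta/26,\qquad\tau=\epsilon/\omega .
\]
A \emph{solution} is an $\epsilon$-KKT point or a point with $\|\nabla F_{\alpha,\eta}\|\le\epsilon$, according to the instance. At a solution, $\Res$ denotes the vector in \eqref{eq:kkt}, or $\nabla F_{\alpha,\eta}$, divided by $\tau$. Thus $\|\Res\|\le\omega$.

It is enough to verify (B1) and (B2) with a constant $C$ in place of $1$, and to bound the gap by $C\Delta$. One then builds the instance for $C\epsilon$ and $C\eta$ and divides $f$ and $g$ by $C$. We pad with zero channels and zero groups when needed.

\subsection{Hidden Paths}
Give each variable a positive integer level, and let $V_t$ be the coordinate subspace of levels at most $t$. An instance is a \emph{chain for the smoothed oracle} if $\nabla f(\xbf)$ and $\nabla r_{\alpha,\eta}(\xbf)$ lie in $V_{t+1}$ whenever $\xbf\in V_t$. An instance whose only nonzero group is $g_1$ is a \emph{chain for the product oracle} if the components of $g_1$ have nonnegative levels, with coordinate subspaces $W_t$, such that
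\[
g_1(\xbf)\in W_t,\qquad\nabla f(\xbf),\ \nabla g_1(\xbf)^\top\wbf\in V_{t+1}\qquad\text{for all }\xbf\in V_t,\ \wbf\in W_t .
\]

\begin{lemma}\label{lem:hide}
Suppose that a chain has no solution in $V_{T-1}$. For every deterministic algorithm that makes fewer than $T$ calls, there are matrices $U,W$ with orthonormal columns such that the algorithm does not output a solution of
\[
\tilde f(\xbf)=f(U^\top\xbf)+\tfrac12\|\xbf-UU^\top\xbf\|^2,\qquad\tilde g_i(\xbf)=Wg_i(U^\top\xbf).
\]
This change preserves coercivity and the gaps, and raises the derivative bounds by at most $1$.
\end{lemma}
\begin{proof}
Let $U$ have $n+2T$ rows and $W$ have $d+T$ rows. For the smoothed oracle $W$ plays no role. Fix the columns of level $0$ in advance. At the $t$th call, choose the columns of level $t$ orthogonal to the earlier columns and to all vectors submitted so far. All later columns will also be orthogonal to these vectors.

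Then $U^\top\xbf,U^\top\vbf\in V_{t-1}$ and $W^\top\wbf_1\in W_{t-1}$. Differentiating the inclusion $g_1(V_{t-1})\subset W_{t-1}$ shows that $\nabla g_1(U^\top\xbf)U^\top\vbf\in W_{t-1}$. So the answer involves only columns that are already chosen. At the end, choose the remaining columns orthogonal also to the output $\xbf$. Then $U^\top\xbf\in V_{T-1}$. If $\xbf$ were a solution of the new instance, applying $U^\top$ to its residual would show that $U^\top\xbf$ is a solution of the old one. The last statement is immediate.\qed
\end{proof}

A \emph{path} has parameters $k\in\mathbb N$ and $\ell\in[\tau,1]$. With $N=\lfloor\sqrt\ell/\tau\rfloor$, its variables are $X_1,\dots,X_{kN}$. Its \emph{heights} are a prescribed $\zeta_0$ and
\[
\zeta_i=X_i/\ell\quad\text{if $N$ divides $i$},\qquad\zeta_i=\sqrt NX_i/\ell\quad\text{otherwise}.
\]
The indices $jN$ are \emph{junctions}, with heights $a_j=\zeta_{jN}$. The \emph{links} are the functions $\sqrt N(\zeta_i-\zeta_{i-1})$, and those with $(j-1)N<i\le jN$ form \emph{segment} $j$. Put $\pi_i=N(\zeta_i-\zeta_{i-1})$. The mean of the $\pi_i$ on segment $j$ is $\bar\pi_j=a_j-a_{j-1}$, and the vector of links of a segment has norm at most $\max_i|\pi_i|$. We set $\pi_{kN+1}=\bar\pi_{k+1}=0$.

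Links are placed in \emph{anchored groups}, which have the form $\tau(1,\sqrt\ell\,G)$ for a vector function $G$. Their Jacobian with respect to the $X_i$ then has norm at most $2\tau N/\sqrt\ell\le2$. By \eqref{eq:y} or \eqref{eq:ykkt}, an anchored group contributes $s\ell\,\nabla\frac12\|G\|^2$ to $\Res$, where its \emph{weight} $s=\tau/y$ satisfies
\begin{equation}\label{eq:s}
1\le1/s\le3+\sqrt\ell\,\|G\| .
\end{equation}

\begin{lemma}\label{lem:path}
Suppose that the variables of a path other than its junctions occur only in its links. At a solution, let segment $j$ lie in an anchored group of weight $s_j$, and put $s_{k+1}=1$. Let $\omega'\le\omega$ be the norm of the part of $\Res$ that belongs to the path. Let $Q_j$ be the contribution of all terms other than links to the component of $\Res$ at junction $j$.
\begin{enumerate}
\item On segment $j$ we have $s_j|\pi_i-\bar\pi_j|\le\omega'$. Moreover,
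\begin{equation}\label{eq:junction}
|s_j\bar\pi_j-s_{j+1}\bar\pi_{j+1}+Q_j|\le3\omega',\qquad j=1,\dots,k .
\end{equation}
\item If $j\ge1$ and $|a_j|=\max_{0\le i\le k}|a_i|$, then $\sgn(a_j)Q_j\le3\omega'$.
\item Suppose that $a_0=1$, and that $|a_j|\le2$ and $s_j\ge1/32$ for all $j$. Suppose also that $Q_j\le\delta$ when $a_j\le1/2$, and $Q_j\le-1/128$ when $a_j\in[1/4,1/2]$. Then $a_j>1/2$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{1.} At an interior index $i$ of segment $j$, the component of $\Res$ is $s_j\sqrt N(\pi_i-\pi_{i+1})$. By Cauchy--Schwarz, the sum of $s_j|\pi_i-\pi_{i+1}|$ over these indices is at most $\omega'$. This gives the first bound. At junction $j$ the component is $s_j\pi_{jN}-s_{j+1}\pi_{jN+1}+Q_j$, which gives \eqref{eq:junction}.

\textit{2.} At such an index, $\sgn(a_j)\bar\pi_j\ge0\ge\sgn(a_j)\bar\pi_{j+1}$. Apply \eqref{eq:junction}.

\textit{3.} Suppose that $j$ is the first index with $a_j\le1/2$, so that $\bar\pi_j<0$. If $a_j<1/4$, then $s_j\bar\pi_j\le-1/128$. Otherwise $Q_j\le-1/128$. In both cases $s_{j+1}\bar\pi_{j+1}\le-1/128+2\delta$. Induction with \eqref{eq:junction} gives
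\[
\bar\pi_{j+i}\le s_{j+i}\bar\pi_{j+i}\le-1/128+2i\delta\le-1/256,\qquad i=1,\dots,641 .
\]
The path cannot end during this induction, because $\bar\pi_{k+1}=0$. Hence $a_{j+641}<-2$, a contradiction.\qed
\end{proof}

\subsection{An Instance for Polynomial Tails}
Let $2\le\alpha<\infty$ and $\eta=\epsilon$. Write $h=h_{\alpha,\epsilon}$, and set
\[
R=\epsilon^{1-1/\alpha},\qquad\ell=(\tau R^2)^{1/3},\qquad k=\lfloor\Delta/(\tau\ell)\rfloor .
\]
Then $\tau\ll\ell\ll R$ as $\epsilon\to0$. At distance $R$ from the origin, $h$ has curvature of order one. We cancel this curvature with $f$, which leaves a quartic well.

Let $\Ecal(v)=h(R+v)+h(R-v)$ and $\lambda=\Ecal'(\ell/3)/h'(3)$. Fix a compactly supported $C^\infty$ function $\varsigma$ with $\varsigma(X)=X^2/2$ near $0$ and $|\varsigma'|\le1/(12c_\alpha)$.

\emph{Instance I} has one path with $\zeta_0=1$, and each segment has its own anchored group. For each junction variable $X$, we add $-\Ecal''(\ell/3)\,\varsigma(X)$ to $f$, and we add the three scalar groups
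\[
R+X-\ell/3,\qquad R-X+\ell/3,\qquad3+\lambda X .
\]

\begin{lemma}\label{lem:I}
Instance I satisfies (B1)--(B3) up to a constant, and $F_{\alpha,\epsilon}$ has gap at most $C\Delta$. With $X_i$ at level $i$, it is a chain for the smoothed oracle, and $\|\nabla F_{\alpha,\epsilon}\|>\epsilon$ on $V_{kN-1}$.
\end{lemma}
\begin{proof}
The function $t\mapsto h''(Rt)=c_\alpha(t^2+\epsilon^2/R^2)^{-\alpha/2}$ converges to $c_\alpha t^{-\alpha}$ with all derivatives on $[1/2,3/2]$. Hence $\Ecal''(\ell/3)\to2c_\alpha$ and $\lambda=O(\ell)$. Also, uniformly for $v=O(\ell)$,
\[
\Ecal''(v)=\Ecal''(0)+\big(c_\alpha\alpha(\alpha+1)+o(1)\big)v^2/R^2 .
\]
Let $\tau u(a)$ be the derivative, at $X=\ell a$, of the sum of the four terms of $F_{\alpha,\epsilon}$ added for one junction. Then $Q_j=u(a_j)$, and $u(0)=0$ by the choice of $\lambda$. With $v=X-\ell/3$ and $|v|\le R$,
\[
u'(a)=\frac\ell\tau\big(\Ecal''(v)-\Ecal''(\ell/3)+\lambda^2h''(3+\lambda X)\big).
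\]
The last term contributes $O(\ell^3\epsilon^{\alpha-2})=o(1)$. Since $\ell^3=\tau R^2$, we obtain
\begin{equation}\label{eq:limit}
u(a)\to\tfrac13c_\alpha\alpha(\alpha+1)\,a^2(a-1)\quad\text{locally uniformly}.
\end{equation}
The coefficient in \eqref{eq:limit} exceeds $1$.

We claim that $\sgn(a)u(a)\ge1$ for $|a|\ge2$. By \eqref{eq:limit} this holds at $a=\pm2$. On $[-R/2,R/2]$ the function $\Ecal''$ is even and convex. For $R/2\le|v|\le R$ we have $\Ecal''(v)\ge h''(R/2)\to2^\alpha c_\alpha$, which exceeds $\Ecal''(\ell/3)$. So $u'\ge0$ for $\ell/3\le|v|\le R$, and the claim holds for $|v|\le R$. For $|v|\ge R$,
\[
\tau\sgn(a)u(a)\ge h'(2R)-|\lambda|-\Ecal''(\ell/3)/(12c_\alpha)\to5/6 .
\]
This proves the claim.

The map $g$ is affine with bounded Jacobian, and $f$ is separable with bounded derivatives. This gives (B1) and (B2). Since $f$ is bounded and $g$ is injective, $F$ is coercive. By the claim and \eqref{eq:limit}, the terms of one junction can fall below their value at $0$ by at most $C\tau\ell$. At $0$, all anchored groups have their least possible norm except the first, which has norm at most $2$. So the gap is at most $C\tau\ell k+2\le C'\Delta$.

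The chain property holds because links join only neighbours, while $\varsigma$ and the sum of the three smoothed scalar groups both have derivative zero at $X=0$.

At a solution, the claim and Lemma~\ref{lem:path}(2) give $|a_j|\le2$. Then \eqref{eq:s} and Lemma~\ref{lem:path}(1) give $1/s_j\le7+\omega/s_j$, so $s_j\ge1/8$. By \eqref{eq:limit}, Lemma~\ref{lem:path}(3) applies. Hence $a_k>1/2$, and $X_{kN}\ne0$.\qed
\end{proof}

\subsection{Instances with Few Groups}
Instance I spends several groups on each junction. To save groups, we use many short paths and let additional variables, the gates, select the path that is in use. Let $k\le1/\tau$ be a sufficiently large even integer, and put
\[
\ell=1/k,\qquad B=\lfloor\Delta/\tau\rfloor .
\]

\subsubsection{The gates.}
Fix a $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,1/4]$, $\psi=1$ on $[3/4,\infty)$, and $\psi'>0$ in between. For $\qbf\in\Re^B$ let
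\[
\varphi(\qbf)=\sum_{i=1}^B\int_0^{q_i}\frac{t^2(t-1)}{1+t^2}\,dt-\sum_{i=1}^{B-1}\psi(q_i+\tfrac12)\,\psi(q_{i+1}).
\]
This function is coercive, $\varphi(0)=0$ and $\varphi\ge-2B$. Its derivatives of each order $j\ge2$ are bounded independently of $B$. For $0\le b\le B$, let $\qbf^b$ consist of $b$ ones followed by zeros.

\begin{lemma}\label{lem:gate}
We have $\partial_i\varphi\le0$ when $q_i\le1$. There is an absolute $c_0>0$ such that $\|\nabla\varphi(\qbf)\|\le c_0$ implies $\|\qbf-\qbf^b\|_4\le1/8$ for some $b$.
\end{lemma}
\begin{proof}
The contribution of the second sum to $\partial_i\varphi$ is nonpositive, and it vanishes for $q_i\ge3/4$. This gives the first claim, and also
\[
|\partial_i\varphi|\ge\frac{q_i^2|q_i-1|}{1+q_i^2}\ge c\min\{1,\operatorname{dist}(q_i,\{0,1\})^2\}.
\]
For small $c_0$, the point $\qbf$ is therefore within $1/8$ of a $0$--$1$ vector in the $4$-norm. If this vector had a $0$ at $i$ and a $1$ at $i+1$, then $\partial_i\varphi\le-\min_{[3/8,5/8]}\psi'$. This is impossible for small $c_0$.\qed
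\end{proof}

For $0\le b<B$, put $\chi_b(\qbf)=1-\psi(256\|\qbf-\qbf^b\|_4^4)$. This function equals $1$ on a neighbourhood of the $4$-norm ball of radius $1/8$ about $\qbf^b$, and it vanishes outside the ball of radius $1/4$. So the supports are disjoint. By H\"older's inequality, the derivatives of $\chi_b$ of each order are bounded independently of $B$.

\subsubsection{The two instances.}
Take paths $b=0,\dots,B-1$ with $\zeta_{b,0}=\chi_b(\qbf)$ and junction heights $\abf_b=(a_{b,1},\dots,a_{b,k})$. Define $\theta$ by $t\theta(t)=\int_0^t(1-\psi(s-1))\,ds$. Then $\theta=1$ on $[0,1]$, $\theta$ is nonincreasing, and $t\theta(t)$ is nondecreasing and constant for $t\ge2$. Put
\[
\zbf_b=\chi_b(\qbf)\,\theta(\ell\|\abf_b\|)\,\abf_b,
\]
\[
f=\tau\Lambda\varphi(\qbf)+\frac{\tau\ell\delta}2\sum_{b=0}^{B-1}\Big(\|\abf_b\|^2-q_{b+1}\sum_{j>k/2}z_{b,j}^2\Big),
\]
where $\Lambda$ is an absolute constant chosen below. The last term lets the second half of path $b$ push the gate $q_{b+1}$. The links of all paths go into one anchored group $g_1=\tau(1,\sqrt\ell\,G)$.

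\emph{Instance II} is for $\epsilon$-KKT points and requires $k\le\tau^{-2/3}$. It has no other group. For all $b$ and $j$, we append to $G$ the components
\[
\sqrt2\,(z_{b,j}^2-z_{b,j}),\qquad z_{b,j}^2-\chi_b .
\]
With $s$ the weight of $g_1$, the corresponding force on path $b$ is
\[
u(z)=s\,\frac{d}{dz}\Big((z^2-z)^2+\tfrac12(z^2-\chi_b)^2\Big)=s\big(6z^2(z-1)+2(1-\chi_b)z\big).
\]

\emph{Instance III} is for the Huber smoothing and has $3k+1$ groups. Put $E=\tau\ell$, $\kappa=\max\{1,\sqrt{\eta/E}\}$ and $\gamma=E\kappa^2/\eta$, so that $\min\{\kappa,\gamma\}=1$. For each $j$, with $z=\sum_bz_{b,j}$, we add the scalar groups
\[
\eta+E\kappa z,\qquad\eta-E\kappa(z-1),\qquad\eta+E(\kappa^2-z^2)/4 .
\]
The derivative in $z$ of the sum of their Huber functions is $Eu(z)$, where
\[
u(z)=-\min\{2\kappa,\gamma(-z)_+\}+\min\{2\kappa,\gamma(z-1)_+\}-\frac z2\,h_\infty'\Big(1+\frac{E(\kappa^2-z^2)}{4\eta}\Big).
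\]
On $[0,1]$ this equals $-z/2$. For $|z|\ge3\kappa$, every nonzero term has the sign of $z$. For $z\in[-3\kappa,0]\cup[2,3\kappa]$, one of the minima is at least $|z|/2$ and dominates the last term.

Consequently, in both instances,
\begin{equation}\label{eq:u1}
u(0)=0,\qquad zu(z)\ge0\ \text{ for }|z|\ge2,\qquad|u(z)|\le C(1+|z|)^3 .
\end{equation}
If $\chi_b=1$ and $s\ge1/32$, then also
\begin{equation}\label{eq:u2}
u\le0\ \text{ on }(-\infty,1/2],\qquad u\le-9/1024\ \text{ on }[1/4,1/2].
\end{equation}

\begin{lemma}\label{lem:class}
Instances II and III satisfy (B1)--(B3) up to a constant, and $F$ and $F_{\infty,\eta}$ have gaps at most $C\Delta$. Let $n_0=kN/2$. Give $q_b$ the level $bn_0$, and give $X_{b,i}$ the level $bn_0+\min\{i,n_0\}$. Then Instance II is a chain for the product oracle, and Instance III is a chain for the smoothed oracle.
\end{lemma}
\begin{proof}
\emph{Derivative bounds.} The vector $\ell\abf_b$ consists of the junction variables of path $b$. So $\ell\zbf_b$ and its derivatives up to order $p$ are bounded in Euclidean norm, independently of the dimension. By the Leibniz rule and Cauchy--Schwarz, its componentwise square has such bounds in the $1$-norm. Near any point at most one $\zbf_b$ is nonzero, and $|q_{b+1}|\le1/4$ on its support.

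It remains to check the coefficients of these maps. The sum over $b$ in $f$ has coefficient at most $\tau k\le1$. In Instance II, the largest coefficient is $\tau k^{3/2}\le1$. In Instance III, the squares have coefficient at most $Ek^2=\tau k$. Its linear terms have coefficient $E\kappa k\le\tau\sqrt k$, and passing to the $1$-norm costs a further factor $\sqrt k$. Finally, the explicit occurrences of $\chi_b$ in $g_1$ have a coefficient vector of norm at most $\tau\sqrt{\ell(N+k)}\le1$. This proves (B1) and (B2).

\emph{Coercivity and gaps.} Each bracket in $f$ is at least $\frac34\|\abf_b\|^2$, and the links control the other path variables. So $F$ is coercive. Moreover $F\ge F_{\infty,\eta}\ge f\ge-2\Lambda\tau B$, and $F(0)\le2+5k\tau\le7$.

\emph{Chain property.} Give link $i$ of path $b$ the level $bn_0+\min\{i-1,n_0\}$. Give $z_{b,j}^2-z_{b,j}$ the level of its junction, $z_{b,j}^2-\chi_b$ the level $bn_0$, and the constant component the level $0$. Let $\xbf\in V_t$. If $bn_0>t$, then $q_b=0$ and so $\chi_b=0$. Hence all components of level above $t$ vanish.

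Now consider a variable of level above $t+1$, which is zero at $\xbf$. The partial derivatives of all $\chi_b$ and all $\theta(\ell\|\abf_b\|)$ with respect to it vanish. For a gate $q_i$, this holds because $q_i=0$ on the support of $\chi_b$ forces $i>b$. So the partial derivative of every $z_{b,j}^2$ vanishes too. That of $z_{b,j}$ vanishes unless the variable is its own junction, and in that case $z_{b,j}=0$. A link of level at most $t$ contains no path variable of level above $t+1$. Together with $u(0)=0$, these facts settle the groups.

For $f$, note in addition that $\partial_i\varphi=0$ when $q_i=q_{i+1}=0$, and that the junctions $j>k/2$ of path $b$ have the same level as $q_{b+1}$.\qed
\end{proof}

\begin{lemma}\label{lem:open}
If $\Lambda$ and $k$ exceed suitable absolute constants, then every solution of Instance II or III has $q_B\ne0$.
\end{lemma}
\begin{proof}
Let $s$ be the weight of $g_1$. Let $\omega_b$ be the norm of the part of $\Res$ on path $b$, so that $\sum_b\omega_b^2\le\omega^2$. In the first two steps we fix $b$ and drop it from $\abf_b$, $\zbf_b$ and $\chi_b$. If $\mathcal U$ is an antiderivative of $u$, then $\mathbf Q=(Q_j)$ is the gradient in $\abf$ of
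\[
\sum_j\mathcal U(z_j)+\frac\delta2\Big(\|\abf\|^2-q_{b+1}\sum_{j>k/2}z_j^2\Big).
\]

\emph{Step 1: the factor $\theta$ is inactive.} The derivative of $\zbf$ in the direction $\abf$ is $\vartheta\zbf$ for some $\vartheta\in[0,1]$. By \eqref{eq:u1}, $\langle\mathbf Q,\abf\rangle\ge\frac\delta2\|\abf\|^2-Ck$. Summation by parts gives
\[
\sum_j(\bar\pi_j-\bar\pi_{j+1})a_j=\sum_j\bar\pi_j^2+\bar\pi_1\chi\ge-1 .
\]
Pairing \eqref{eq:junction} with $\abf$ therefore yields $\frac\delta2\|\abf\|^2\le Ck+3\sqrt k\|\abf\|$. So $\|\abf\|\le C\sqrt k$, and $\ell\|\abf\|<1$ for large $k$. Hence $\zbf=\chi\abf$ near the solution, and
\[
Q_j=\chi u(\chi a_j)+\nu_ja_j,\qquad\delta/2\le\nu_j\le2\delta .
\]

\emph{Step 2: the heights are bounded.} Since $a_0=\chi\in[0,1]$, Lemma~\ref{lem:path}(2) and \eqref{eq:u1} give
\begin{equation}\label{eq:max}
\max_j|a_j|\le
\begin{cases}
C&\text{in all cases},\\
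6\omega_b/\delta&\text{if }\chi=0,\\
2&\text{if }\chi=1.
\end{cases}
\end{equation}

\emph{Step 3: the gates are near some $\qbf^b$.} The $\qbf$-part of $\Res$ is $\Lambda\nabla\varphi$ plus the contribution of at most one path. That contribution is $\ell=1/k$ times a sum of $O(k)$ terms. One of them is $-s\pi_1\nabla\chi$, and the others come from the junctions. All are bounded, by \eqref{eq:max}, \eqref{eq:u1} and Lemma~\ref{lem:path}(1). So the contribution has norm at most an absolute constant $C_1$ that does not depend on $\Lambda$.

Take $\Lambda\ge(C_1+1)/c_0$. By Lemma~\ref{lem:gate}, $\|\qbf-\qbf^b\|_4\le1/8$ for some $b$. If $b=B$, we are done. Suppose that $b<B$. Near $\qbf$ we have $\chi_b=1$, and all other $\chi_{b'}$ vanish. Since $\partial_{b+1}\varphi\le0$, the component of $\Res$ at $q_{b+1}$ gives
\begin{equation}\label{eq:trigger}
\frac\delta{2k}\sum_{j>k/2}a_{b,j}^2\le\omega .
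\end{equation}

\emph{Step 4: the weight is not small.} By \eqref{eq:max} and Lemma~\ref{lem:path}(1), $|\pi_i|\le4+\omega_b/s$ on path $b$, and $|\pi_i|\le13\omega_{b'}/(\delta s)$ on every other path $b'$. The components appended in Instance II have norm at most $9\sqrt k$ for path $b$, and they vanish for the others. Hence
\[
\sqrt\ell\,\|G\|\le13+13\omega/(\delta s)=13+1/(2s).
\]
Now \eqref{eq:s} gives $s\ge1/32$.

\emph{Step 5: conclusion.} By \eqref{eq:u2}, Lemma~\ref{lem:path}(3) applies to path $b$, so $a_{b,j}>1/2$ for all $j$. The left side of \eqref{eq:trigger} is then at least $\delta/16>\omega$, a contradiction.\qed
\end{proof}

\subsection{Lower Complexity Bounds}

\begin{theorem}\label{thm:lower}
Fix $p\ge3$ and $\alpha\in[2,\infty]$. There are $c,\epsilon_0>0$ such that the following statements hold for $0<\epsilon\le\epsilon_0$ and $\Delta\ge1$. Each concerns the worst case of an arbitrary deterministic algorithm over $C^\infty$ instances that satisfy (B1)--(B3), with $n$ and $d$ unrestricted.
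\begin{enumerate}
\item Let $m$ be unrestricted, and let $F_{\alpha,\epsilon}$ have gap at most $\Delta$. Finding a point with $\|\nabla F_{\alpha,\epsilon}\|\le\epsilon$ takes at least $c\Delta\epsilon^{-5/2+1/(3\alpha)}$ calls to its smoothed oracle.
\item Let $m\ge1$ be given, and let $F$ have gap at most $\Delta$. Finding an $\epsilon$-KKT point in the sense of Definition~\ref{def:kkt} takes at least $c\Delta\epsilon^{-7/3}$ calls to the product oracle.
\item Let $\epsilon^{-2/3}\le m\le\epsilon^{-1}$ and $0<\eta\le\epsilon$ be given, and let $F$ have gap at most $\Delta$. Finding a point with $\|\nabla F_{\infty,\eta}\|\le\epsilon$ takes at least $c\Delta\sqrt m\,\epsilon^{-2}$ calls to its smoothed oracle.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:class} and \ref{lem:open}, Lemma~\ref{lem:hide} applies to Instances II and III with
\begin{equation}\label{eq:T}
T=Bn_0=BkN/2\ge c\Delta\sqrt k\,\tau^{-2}.
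\end{equation}

\textit{1.} For finite $\alpha$, apply Lemma~\ref{lem:hide} to Instance I. By Lemma~\ref{lem:I}, we may take $T=kN\ge c\Delta\tau^{-2}\ell^{-1/2}$, and $\ell$ is of order $\epsilon^{1-2/(3\alpha)}$. For $\alpha=\infty$, use Instance III and \eqref{eq:T}, with $\eta=\epsilon$ and the largest even $k\le1/\tau$.

\textit{2.} Use Instance II and \eqref{eq:T}, with the largest even $k\le\tau^{-2/3}$.

\textit{3.} Use Instance III and \eqref{eq:T}, with the largest even $k\le\min\{(m-1)/3,1/\tau\}$. Since $m\le1/\epsilon$, we have $k\ge cm$.\qed
\end{proof}

Statement 1 matches Theorem~\ref{thm:upper}(1) for every $\alpha$. Statement 2 matches Theorem~\ref{thm:upper}(2), applied with $\epsilon/2$, whenever $m\epsilon\log(1/\epsilon)\le1$, and in particular for every fixed $m$. Statement 3 with $m=\lfloor1/\epsilon\rfloor$, together with Theorem~\ref{thm:upper}(2), gives the separation (iii) of Section~\ref{sec:intro}.

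\section{Concluding Remarks}
\label{sec:conclusion}
The analysis in \cite{ZYLC} reaches two goals at the same cost $O(\epsilon^{-3})$: a small gradient of the Huber smoothing, and an $\epsilon$-KKT point. Under (B1)--(B3), their optimal deterministic exponents differ. With the oracle that ResGD uses and about $1/\epsilon$ groups, the first goal has exponent $5/2$, whatever step sizes, momentum or safeguards are added. The second has exponent $7/3$, and a smoothing with a heavier tail attains it.

The lower bounds have the following limits. They concern deterministic black-box algorithms, and the hard instances are not convolutional networks with a least squares data term. Statements 1 and 3 of Theorem~\ref{thm:lower} bound the cost of making the smoothed gradient small, and do not exclude that an algorithm passes through a KKT point earlier. Statement 2 uses the requirement of Definition~\ref{def:kkt} that each dual vector be a multiple of $g_i(\xbf)$. Finally, Instance I has far more than $1/\epsilon$ groups, so the exponents for $2<\alpha<\infty$ under the restriction $m\le1/\epsilon$ remain open.

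\end{document}
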